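# The Exact Price of Voltage Constraints in the Real-Time Coordination of Energy Storage Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage units that sell frequency regulation from one feeder must charge and discharge in unison, so they compete for the same voltage headroom. The known guarantees for this game assume independent and identically distributed data. This work asks how much is lost by not knowing the future when the data are arbitrary, and how much of that loss is caused by the feeder. Let marginal benefits vary by a factor $\theta$, and set $\kappa=1+2\ln\frac{1+\theta}{2}$. Under regulated pricing, the best ratio between clairvoyant and real-time savings is shown to be exactly $\kappa$ without voltage constraints and exactly $1+\kappa$ with them. Against a clairvoyant with $\sigma$ times the storage capacity, the latter becomes $1+\sigma\kappa$. An explicit solver attains this ratio on every radial feeder, for all charging rates, and under competitive pricing as well. Neither randomization nor a finite forecast window improves it. The best approximation factor for a real-time generalized Nash equilibrium is $\kappa$, with or without voltage constraints. Finally, the weighted Lyapunov scheme of Gupta, Kekatos, and Saad has ratio $1+\theta$ in the limit of slow units, so it is optimal precisely when prices are constant.

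## I. Introduction

Customer-owned batteries can earn revenue by following a frequency regulation signal, but their feeder may be unable to carry all of them at once. An aggregator must then choose which units to serve without knowing where the feeder will be congested next. Gupta, Kekatos, and Saad [1] posed this task as a voltage-constrained game in which the regulation signal dictates the direction of every unit. They proposed a Lyapunov scheme with user-specific weights and bounded its suboptimality for independent and identically distributed (iid) data. Their tests use periodic and recorded data, to which that bound does not apply.

Guarantees for real-time storage control are mainly of two kinds. Lyapunov optimization [2] gives additive gaps for stationary data, both for one battery [3] and for networks [1], [4]. Nonlinear functions of the queue length are used in [5] to handle finite buffers. For arbitrary data, additive bounds are known against restricted benchmarks, such as frame-by-frame lookahead [6] or a fixed policy class [7].

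Competitive analysis instead compares with the unrestricted clairvoyant. Threshold rules are optimal for spending a single budget [8], [9], and have been extended to one battery facing exogenous demand or supply [10]–[12]. At constant prices, one battery can follow a regulation signal with bounded total loss [13]. For coupled inventories that are only drawn down, the optimal ratio at constant prices is $e/(e-1)$ [14], [15], while variable prices are treated in [16], [17].

The closest earlier work is that of Azar, Buchbinder, Levin, and Vardi [18], where many inventories are both filled and emptied. They allow general bundles and determine a logarithmic ratio up to constant factors. Their result requires large inventories, free disposal, and a benchmark that pays inflated purchase prices. A bound up to constant factors cannot separate the loss due to coupling from the loss due to unknown prices.

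This work makes that separation exactly for the game of [1], which is reviewed in Sections II and III. The first contribution is a real-time solver (Section IV) with ratio $1+\sigma\kappa$ on every data sequence. The second and main contribution is a matching lower bound on a feeder of depth two (Section V). It also yields the worst-case performance of the schemes of [1]. Third, Section VI finds the best factor by which a real-time policy can approximate an equilibrium. Section VII evaluates the bounds, and Section VIII concludes. To the best of our knowledge, the exact ratio was not known even at constant prices, where it equals 2.

Boldface letters denote vectors and matrices, and inequalities between them hold entrywise. The vector $\mathbf y_{-n}$ is $\mathbf y$ without its $n$-th entry, and $\partial_n$ is the $n$-th partial derivative. Table I lists the main symbols.

**Table I. Nomenclature**

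| Symbol | Meaning |
|---|---|
| $S_n$, $\bar b_n$ | capacity and rate limit of unit $n$ |
| $s_n^t$ | state of charge (SoC), measured from half full |
| $r^t$, $b_n^t$, $y_n^t=r^tb_n^t$ | regulation signal, charge, and energy moved |
| $\mathbf h^t$, $\mathcal Y^t$ | voltage headroom and feasible moves |
| $g^t$, $g_n^t$ | aggregate and per-user benefit in slot $t$ |
| $\theta$ | largest over smallest marginal benefit |
| $\sigma$ | clairvoyant's capacity over actual capacity |

## II. System Model and Problem Formulation

A radial feeder has $N$ buses besides the substation, each hosting one user with an ideal storage unit. In slot $t$, unit $n$ is charged by $b_n^t$ subject to

$$s_n^{t+1}=s_n^t+b_n^t,\qquad |s_n^t|\le S_n/2,\qquad |b_n^t|\le \bar b_n. \tag{1}$$

The regulation signal $r^t\in\{\pm1\}$ fixes the direction of all units, so that $\mathbf y^t:=r^t\mathbf b^t\ge\mathbf 0$.

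With active and reactive loads $(\boldsymbol\ell^t,\mathbf q^t)$, the net demand is $\mathbf p^t=\boldsymbol\ell^t+\mathbf b^t$. Under the linearized flow model [19], the voltage limits read

$$\alpha\mathbf 1\le-\mathbf R\mathbf p^t-\mathbf X\mathbf q^t\le\beta\mathbf 1. \tag{2}$$

Here $R_{in}\ge0$ is twice the resistance shared by the paths from the substation to buses $i$ and $n$, and $\mathbf X$ is defined likewise for reactances. User $n$ pays

$$f_n^t(\mathbf b^t)=\left(c_0^t+c_p^t\mathbf 1^\top\mathbf p^t\right)p_n^t-r^tc_r^tb_n^t. \tag{3}$$

The coefficient $c_p^t\ge0$ models competitive pricing, and $c_p^t=0$ is the case of *regulated pricing*. The regulation price $c_r^t$ lies in $[\underline c_r,\overline c_r]$. The marginal energy price $c_0^t+c_p^t(\mathbf 1^\top\mathbf p^t+p_n^t)$ lies in a known interval $[c-\Delta,c+\Delta]$ for all users and all charges within the rate limits.

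No statistical model is imposed on the data. Only two assumptions are used.

*(a1)* The loads alone respect (2), as assumed in [1].

*(a2)* Following the signal through a charge and a discharge is always profitable, that is, $\underline c_r>\Delta$.

Remark 4 shows that (a2) cannot be dropped. Unlike in [1], fast units with $S_n\le2\bar b_n$ are allowed.

By (a1) and $\mathbf R\ge\mathbf 0$, only one side of (2) can restrict the units in a given slot. The feasible moves are therefore

$$\mathcal Y^t:=\{\mathbf y:\ \mathbf 0\le\mathbf y\le\bar{\mathbf b},\ \mathbf R\mathbf y\le\mathbf h^t\}. \tag{4}$$

The headroom $\mathbf h^t\ge\mathbf 0$ equals $-\mathbf R\boldsymbol\ell^t-\mathbf X\mathbf q^t-\alpha\mathbf 1$ if $r^t=1$, and $\beta\mathbf 1+\mathbf R\boldsymbol\ell^t+\mathbf X\mathbf q^t$ if $r^t=-1$. Because all units move in one direction, setting an entry of a feasible $\mathbf y$ to zero keeps it feasible.

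## III. Game-Theoretic Benchmarks

As shown in [1], the costs (3) have the convex exact potential

$$f^t(\mathbf b)=c_0^t\mathbf 1^\top\mathbf p+\frac{c_p^t}{2}\mathbf p^\top(\mathbf I+\mathbf 1\mathbf 1^\top)\mathbf p-r^tc_r^t\mathbf 1^\top\mathbf b.$$

In other words, changing $b_n$ alone changes $f^t$ and $f_n^t$ equally. Define the aggregate and per-user *benefits*

$$g^t(\mathbf y):=\frac{f^t(\mathbf 0)-f^t(r^t\mathbf y)+c\,r^t\mathbf 1^\top\mathbf y}{\underline c_r-\Delta},\qquad g_n^t(\mathbf y):=g^t(\mathbf y)-g^t(0,\mathbf y_{-n}).$$

Let $G$ and $G_n$ be their sums over $t=0,\ldots,T-1$. The terms $c\,r^ty_n^t$ telescope to a bounded amount. Up to this amount and a change of units, $G$ is the reduction in potential due to storage, and $G_n$ is what user $n$ saves by operating its unit.

The function $g^t$ is concave with $g^t(\mathbf 0)=0$. Differentiation shows that on $[\mathbf 0,\bar{\mathbf b}]$,

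$$1\le\partial_ng^t\le\theta:=\frac{\overline c_r+\Delta}{\underline c_r-\Delta}. \tag{5}$$

Under regulated pricing, $g^t(\mathbf y)=a^t\mathbf 1^\top\mathbf y$, and every *reward* $a^t\in[1,\theta]$ can occur with either sign $r^t$. In that case $G=\sum_nG_n$ is the social welfare.

A *real-time policy* respects (1) and (4) and uses only past and present data. It may randomize, and it may know the feeder, the units, and the price bounds. The data sequence is fixed in advance.

A *$\sigma$-schedule* is any sequence $\mathbf y^t\in\mathcal Y^t$ whose SoCs, from some initial value, satisfy $|s_n^t|\le\sigma S_n/2$. Let $G_\sigma^\star$ be the largest benefit of a $\sigma$-schedule. For $\sigma=1$, a maximizer is a generalized Nash equilibrium (GNE) of the game with known data, by the potential property.

A policy has *ratio $\rho$* against $\sigma$-schedules if

$$G_\sigma^\star\le\rho\,\mathbb E[G]+C \tag{6}$$

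for all horizons, data, and initial SoCs, with $C$ independent of these. When $\sigma$ is not mentioned, it equals one.

Let $G_n^\star$ be the largest benefit that user $n$ could obtain in hindsight, keeping the realized decisions of the others fixed. A policy is a *$\rho$-equilibrium* if, in the same sense,

$$\mathbb E[G_n^\star]\le\rho\,\mathbb E[G_n]+C\quad\text{for all }n. \tag{7}$$

A 1-equilibrium is an exact GNE for time-averaged costs. The goal is to find the smallest $\rho$ achievable in (6) and in (7).

## IV. A Real-Time Solver

Suppose a unit charges only when its marginal benefit is at least $z$, and discharges only when it is at least $-z$. By (5), cycling one unit of energy then earns at least

$$m(z):=a(z)+a(-z),\qquad\text{where } a(z):=\max\{1,z\}.$$

The solver raises this threshold with the SoC at a rate proportional to $m(z)$. Set

$$\kappa:=\int_{-\theta}^{\theta}\frac{dz}{m(z)}=1+2\ln\frac{1+\theta}{2} \tag{8}$$

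and, for $|x|\le1/2$,

$$\varphi(x):=\begin{cases}2\kappa x,&|x|\le\frac1{2\kappa}\\[2pt] \operatorname{sign}(x)\left(2e^{\kappa|x|-1/2}-1\right),&\text{otherwise.}\end{cases}$$

Then $\varphi'=\kappa\,m(\varphi)$ and $\varphi(\pm1/2)=\pm\theta$. Extend $\varphi$ to the real line with the constant slope $\kappa(1+\theta)$, and let $L_n(s):=\int_0^s\varphi(v/S_n)\,dv$. In each slot, the solver computes

$$\hat{\mathbf y}^t:=\arg\max_{\mathbf y\in\mathcal Y^t}\ g^t(\mathbf y)-\sum_{n=1}^NL_n(\hat s_n^t+r^ty_n). \tag{9}$$

This strictly concave program contains no SoC constraints. It differs from the scheme of [1] in two ways: the threshold is nonlinear, and it is evaluated after the move.

**Lemma 1.** *Let $\lambda_n^t:=\varphi(\hat s_n^{t+1}/S_n)$. Then:*

*(a) If $\hat y_n^t>0$, then $a(r^t\lambda_n^t)\le\partial_ng^t(\hat{\mathbf y}^t)$.*

*(b) For all $\mathbf y\in\mathcal Y^t$, it holds that $g^t(\mathbf y)-g^t(\hat{\mathbf y}^t)\le r^t(\boldsymbol\lambda^t)^\top(\mathbf y-\hat{\mathbf y}^t)$.*

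*Proof:* Optimality gives $(\nabla g^t(\hat{\mathbf y}^t)-r^t\boldsymbol\lambda^t)^\top(\mathbf y-\hat{\mathbf y}^t)\le0$ on $\mathcal Y^t$. Together with concavity, this proves (b). Choosing $\mathbf y=(0,\hat{\mathbf y}^t_{-n})$ gives $r^t\lambda_n^t\le\partial_ng^t(\hat{\mathbf y}^t)$, and (a) follows from (5). ∎

**Remark 1.** The term $L_n$ involves only $\theta$ and the data of user $n$, so (9) decomposes across users like the program in [1, Sec. VI]. Under regulated pricing and given voltage multipliers $\boldsymbol\zeta\ge\mathbf 0$, user $n$ responds with $S_n\varphi^{-1}(a^t-[\mathbf R\boldsymbol\zeta]_n)-r^t\hat s_n^t$ projected onto $[0,\bar b_n]$.

## V. Analysis of the Real-Time Solver

The first result covers feasibility, aggregate performance, and per-user performance. The theorems and Corollary 1 are proved in the appendix.

**Theorem 1.** *Under (a1) and (a2), the decisions (9) respect the SoC limits. For every data sequence and all $\sigma>0$, their benefits satisfy*

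$$G_\sigma^\star\le(1+\sigma\kappa)\Big(G+2\theta\sum_{n=1}^NS_n\Big),\qquad G_n^\star\le(1+\kappa)(G_n+2\theta S_n).$$

The proof uses only that $\mathcal Y^t$ is compact, convex, and closed under setting an entry to zero. It thus covers line and transformer limits that the loads alone respect, a case left without a guarantee in [1, Remark 3].

**Remark 2.** The solver also retains an iid guarantee. Since $L_n''\le\kappa(1+\theta)/S_n$, every $\mathbf y\in\mathcal Y^t$ satisfies

$$g^t(\hat{\mathbf y}^t)-\sum_n\left[L_n(\hat s_n^{t+1})-L_n(\hat s_n^t)\right]\ge g^t(\mathbf y)-\sum_nL_n'(\hat s_n^t)\,r^ty_n-K,$$

where $K:=\frac{\kappa(1+\theta)}2\sum_n\bar b_n^2/S_n$. For iid data, take $\mathbf y$ from any stationary rule with zero mean charge, and average over time. The solver is then within $K$ per slot of every such rule. Under regulated pricing, $K$ is at most $\kappa$ times the gap of [1, Cor. 1].

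The next theorem shows that the ratio of Theorem 1 cannot be improved for any $\theta$ or $\sigma$. A *star feeder* has one hub bus attached to the substation, and all other buses attached to the hub.

**Theorem 2.** *Fix $\theta\ge1$, positive $\sigma$, $S$, $\bar b$, and $0<\rho'<1+\sigma\kappa$. There is a star feeder, with a unit of capacity $S$ and rate $\bar b$ at every bus, on which no real-time policy has ratio $\rho'$ against $\sigma$-schedules. This holds under regulated pricing, and also if the hub unit is replaced by a smaller one.*

The construction gives each unit a random marginal value for its stored energy. This value is a martingale except at the two ends of its range, which limits what any policy gains by favoring one unit over another. The clairvoyant knows which units are about to be called in the opposite direction, and spends the headroom only on those.

Theorems 1 and 2 give an exact sizing rule. To secure a fraction $1-\varepsilon$ of a clairvoyant's long-run savings on every feeder, it is necessary and sufficient to have $\kappa(1-\varepsilon)/\varepsilon$ times its capacity.

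**Remark 3.** Theorem 2 remains true for policies that see a fixed number $H$ of future slots. Its proof proceeds in rounds and already lets the policy see the whole current round. It suffices to insert $H$ slots of zero headroom between rounds.

Consider now the schemes of [1] under regulated pricing, with $\nu:=\max_n\bar b_n/S_n<1/2$. In the present units, the weighted scheme tuned as in [1, Cor. 1] solves

$$\max_{\mathbf y\in\mathcal Y^t}\ \sum_n(a^t-r^tw_ns_n^t)\,y_n,\qquad w_n=\frac{2\theta}{S_n-2\bar b_n}. \tag{10}$$

The non-weighted scheme replaces $w_ns_n^t$ by $w(s_n^t-o_n)$, where $w=\max_nw_n$ and $o_n$ is a fixed feasible SoC.

**Corollary 1.** *Over all feeders and units with a given $\nu$, the worst-case ratio $\rho_{\rm w}$ of the weighted scheme satisfies*

$$1+\frac{\theta}{1+2\nu(\theta-1)}\le\rho_{\rm w}\le1+\theta\,\frac{1+\nu}{1-2\nu}.$$

*The worst-case ratio of the non-weighted scheme is at least $1+1/(2\nu)$.*

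As $\nu\to0$, the first ratio tends to $1+\theta$ and the second diverges. The weights of [1] were chosen to minimize an iid upper bound, yet at constant prices they are asymptotically optimal among all real-time policies. For $\theta>1$, one has $\kappa<\theta$, and (9) replaces linear growth in $\theta$ by logarithmic growth.

## VI. Real-Time Equilibria

A user who deviates alone cannot take headroom from the others. Condition (7) may therefore be easier to meet than (6), and the next result shows by how much.

**Theorem 3.** *Under (a1) and (a2):*

*(a) Every feeder admits a deterministic real-time policy with $G_n^\star\le\kappa G_n+2\theta S_n$ for all $n$ and all data. If $\theta=1$, the solver (9) is such a policy.*

*(b) No real-time policy is a $\rho$-equilibrium with $\rho<\kappa$, even for one unit under regulated pricing and without voltage constraints.*

The policy in (a) averages fixed-threshold rules, an idea from one-way trading [8]. It reconciles the users through a fixed point in each slot. For $\theta>1$, no efficient method for computing that fixed point is claimed.

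Under regulated pricing and without voltage constraints, the users decouple and $G_1^\star=\sum_nG_n^\star$. Theorems 1–3 then answer the question posed at the outset.

**Corollary 2.** *Under regulated pricing, the optimal ratio is $\kappa$ without voltage constraints and $1+\kappa$ with them, in the worst case over feeders. The optimal equilibrium factor is $\kappa$ in both cases.*

At constant prices, (9) thus produces an exact GNE on every data sequence. It earns at least half the long-run savings of the best GNE, and no real-time policy can guarantee more.

**Remark 4.** Suppose (a2) fails under regulated pricing, with $0<\underline c_r\le\Delta$. Restricting $c_0^t$ to an interval of half-width slightly below $\underline c_r$ makes $\theta$ arbitrarily large. By Theorem 3(b), no policy then secures a fixed fraction of the clairvoyant savings, even for one unit.

## VII. Numerical Examples

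Table II evaluates the closed forms above; no simulations are involved. For instance, energy prices of 20–40 and regulation prices of 15–35 per MWh give $\theta=9$.

**Table II. Worst-case ratios under regulated pricing**

| $\theta$ | 1 | 3 | 9 | 19 | 49 |
|---|---|---|---|---|---|
| Optimal without voltage constraints | 1 | 2.39 | 4.22 | 5.61 | 7.44 |
| Optimal with voltage constraints, attained by (9) | 2 | 3.39 | 5.22 | 6.61 | 8.44 |
| Weighted scheme of [1], $\nu\to0$ | 2 | 4 | 10 | 20 | 50 |
| Non-weighted scheme, $\nu\to0$ | ∞ | ∞ | ∞ | ∞ | ∞ |

The construction behind Theorem 2 can be checked by hand for $\theta=\sigma=1$. In the notation of its proof, $u_j=j/J$, $D_j=1$, and $\pi_j=1/(J+1)$ for $j<J$. The resulting lower bound is $2-1/(J+1)$. Already $J=2$ gives $5/3$, which exceeds the ratio $e/(e-1)\approx1.58$ for inventories that are only drawn down.

## VIII. Conclusions

The worst-case loss of real-time operation has been determined for the voltage-constrained storage game. Unknown prices cost a factor $\kappa$. Voltage constraints add exactly one to this factor in terms of efficiency, and nothing in terms of equilibrium quality.

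Three questions remain open. The lower bound uses many buses and a trunk line of small resistance, so a particular feeder may admit a better ratio. For $\theta>1$, it is not known whether one policy can be both a $\kappa$-equilibrium and of ratio $1+\kappa$. Lossy units and nonlinear grid models have not been treated.

## Appendix

### Proof of Theorem 1

The argument is a dual fitting in which capacity is charged for the variation of an inventory-dependent price, as in [18].

If $\hat y_n^t>0$, Lemma 1(a) and (5) give $r^t\lambda_n^t\le\theta$, and hence $r^t\hat s_n^{t+1}\le S_n/2$. Since also $r^t\hat s_n^{t+1}\ge r^t\hat s_n^t$, feasibility follows by induction. In particular, $|\lambda_n^t|\le\theta$.

Define $W_n:=\sum_ta(r^t\lambda_n^t)\hat y_n^t$. Lemma 1(a) gives $W_n\le\sum_t\partial_ng^t(\hat{\mathbf y}^t)\hat y_n^t$. By concavity,

$$W_n\le G_n,\qquad\sum_nW_n\le G. \tag{11}$$

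We claim that the charges $b_n^t$ of any $\sigma$-schedule satisfy

$$\sum_t\lambda_n^t(b_n^t-\hat b_n^t)\le\sigma\kappa W_n+2\theta(1+\sigma\kappa)S_n. \tag{12}$$

Drop the index $n$, and put $\lambda^{-1}:=\varphi(\hat s^0/S)$. Convexity of $L$ gives $\lambda^t\hat b^t\ge L(\hat s^{t+1})-L(\hat s^t)$. Since $0\le L\le\theta S/2$ on feasible SoCs,

$$-\sum_t\lambda^t\hat b^t\le\theta S/2. \tag{13}$$

Summation by parts and $|s^t|\le\sigma S/2$ yield

$$\sum_t\lambda^tb^t\le\sigma\theta S+\frac{\sigma S}2\sum_t|\lambda^t-\lambda^{t-1}|. \tag{14}$$

Let $\chi(z):=a(z)-a(-z)$, so that $m(z)=2a(rz)-r\chi(z)$ for $r=\pm1$. For $v$ between $\hat s^t$ and $\hat s^{t+1}$, we have $r^t\varphi(v/S)\le r^t\lambda^t$. Using $\varphi'=\kappa m(\varphi)$,

$$\begin{aligned}\frac S2|\lambda^t-\lambda^{t-1}|&=\frac{\kappa r^t}2\int_{\hat s^t}^{\hat s^{t+1}}m(\varphi(v/S))\,dv\\&\le\kappa\,a(r^t\lambda^t)\hat y^t-\frac\kappa2\int_{\hat s^t}^{\hat s^{t+1}}\chi(\varphi(v/S))\,dv.\end{aligned}$$

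The last integrals telescope, and $|\chi|\le\theta$. Hence $\frac S2\sum_t|\lambda^t-\lambda^{t-1}|\le\kappa W+\kappa\theta S/2$. Combining this with (13), (14), and $\kappa\ge1$ proves (12).

Sum Lemma 1(b) over $t$, and apply (12) to every $n$ and then (11). This gives the bound on $G_\sigma^\star$. If only user $n$ deviates, the left side of Lemma 1(b) is the change in $g_n^t$, and only the $n$-th term remains on the right. The same steps with $\sigma=1$ give the bound on $G_n^\star$. ∎

### Proof of Theorem 2

Scale energy so that $S=1$, and put $\rho:=1+\sigma\kappa$. Following Yao's principle [20], we construct random data on which every policy does poorly on average. The integers $J$ and $M$ are chosen at the end.

**Step 1: The feeder.** Take a star with $M$ leaves and the hub listed first. Choose the resistances so that

$$\mathbf R=\eta\left(\epsilon\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,1,\ldots,1)\right),\qquad\epsilon=\frac1{\sigma M^2},\quad\eta=\frac{\beta-\alpha}{1+\bar b}.$$

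Since $\mathbf R$ is invertible, any headroom in $[0,\beta-\alpha]^N$ is produced, for either sign, by loads satisfying (a1) with $\mathbf q^t=\mathbf 0$.

A *request* consists of a sign, a reward, a set $\mathcal A$ of leaves, and an amount $Y\in[0,\sigma M]$. It occupies $\tau:=\lceil\sigma/\bar b\rceil$ slots with that sign and reward. The headroom is $\eta(\epsilon Y/\tau+\bar b)$ on $\mathcal A$ and $\eta\epsilon Y/\tau$ at all other buses. Over one request:

- All units together move at most $Y$, by the hub constraint.
- Each leaf outside $\mathcal A$ moves at most $\epsilon Y\le1/M$, and the policy's hub unit moves at most 1. The policy thus moves at most 2 outside $\mathcal A$.
- If $\mathcal B\subseteq\mathcal A$ and $Y=\sigma|\mathcal B|$, moving each leaf of $\mathcal B$ by $\sigma/\tau$ per slot satisfies (4).

**Step 2: A Markov chain.** On $[-\theta,\theta]$, define

$$u(z):=\frac{z+\sigma\kappa\,a(z)}\rho,\qquad D(z):=u(z)+u(-z)=\frac{\sigma\kappa}\rho\,m(z).$$

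The function $u$ is increasing, with $u\le a$, $|u|\le\theta$, and $u(\theta)=a(\theta)$. Let $z_j:=-\theta+2\theta j/J$ for $j=0,\ldots,J$. Write $a_j,u_j,D_j$ for the values at $z_j$, so that $D_j=u_j+u_{J-j}=D_{J-j}$. Set

$$\pi_j:=\frac{u_{j+1}-u_j}{u_{j+1}+u_{J-j}}\in(0,1)\quad(j<J),\qquad\pi_J:=1.$$

A *label* is a pair $(j,r)$ with $r=\pm1$. It *reverses* to $(J-j,-r)$ with probability $\pi_j$, and otherwise moves to $(j+1,r)$.

The weights $1/D_j$ are invariant for this chain. The inflow to $(0,r)$ is $1/D_J=1/D_0$. For $j\ge1$, the inflow to $(j,r)$ is

$$\frac{1-\pi_{j-1}}{D_{j-1}}+\frac{\pi_{J-j}}{D_j}=\frac{1}{u_j+u_{J-j+1}}\left(1+\frac{u_{J-j+1}-u_{J-j}}{D_j}\right)=\frac1{D_j}.$$

Label $(j,r)$ therefore has stationary probability $1/(ZD_j)$, where $Z:=2\sum_j1/D_j$.

Give each leaf an independent stationary copy of the chain, which advances once per *round*. In a round, let $\mathcal A_{j,r}$ be the leaves labeled $(j,r)$. Let $\mathcal B_{j,r}\subseteq\mathcal A_{j,r}$ be those that reverse at the end of the round. The round consists of one request per label, in a fixed order, with sign $r$, reward $a_j$, set $\mathcal A_{j,r}$, and amount $\sigma|\mathcal B_{j,r}|$. Note that

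$$\mathbb E|\mathcal B_{j,r}|=\frac{M\pi_j}{ZD_j}.$$

**Step 3: The clairvoyant.** Leave the hub idle, and start each leaf of sign $r$ at SoC $-r\sigma/2$. In each request, move every leaf of $\mathcal B_{j,r}$ by $\sigma$. The relation between sign and SoC then holds at the start of every round, so this is a $\sigma$-schedule. Over $I$ rounds,

$$\mathbb E[G_\sigma^\star]\ge I\,\frac{2M}Z\,Q_J,\qquad Q_J:=\sigma\sum_{j=0}^J\frac{\pi_ja_j}{D_j}. \tag{15}$$

**Step 4: An arbitrary policy.** Fix a round. To a leaf $n$ labeled $(j,r)$, assign the value $\mu_n:=ru_j$. Let $s_n$ be its SoC at the start of the round, and let $\mu_n',s_n'$ refer to the start of the next round.

If this leaf moves $y$ during its own request, it earns $a_jy=(a_j-u_j)y+\mu_nry$. By Step 1, all other movement in the round totals at most $4(J+1)$. That movement earns at most $4\theta(J+1)$, and it changes $\sum_n\mu_n(s_n'-s_n)$ by at most the same amount. The benefit of the round is thus at most

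$$\sigma\sum_{j,r}(a_j-u_j)|\mathcal B_{j,r}|+\sum_n(\mu_n's_n'-\mu_ns_n)+\sum_n(\mu_n-\mu_n')s_n'+8\theta(J+1). \tag{16}$$

The second sum telescopes over the rounds to at most $\theta M$.

For the third sum, condition on the policy's random choices, all labels up to the present round, and the sizes $|\mathcal B_{j,r}|$. These determine all data through the end of the round, and hence each $s_n'\in[-\frac12,\frac12]$. Conditionally, $\mathcal B_{j,r}$ is a uniformly random subset of $\mathcal A_{j,r}$ of the given size. A leaf of $\mathcal A_{j,r}$ therefore reverses with probability $\hat\pi:=|\mathcal B_{j,r}|/|\mathcal A_{j,r}|$.

If $j<J$, the conditional mean of $\mu_n-\mu_n'$ is

$$r\left[u_j-(1-\hat\pi)u_{j+1}+\hat\pi u_{J-j}\right]=r(\hat\pi-\pi_j)(u_{j+1}+u_{J-j}).$$

Such a label contributes at most $\theta\big||\mathcal B_{j,r}|-\pi_j|\mathcal A_{j,r}|\big|$. By the binomial variance, this has mean at most $\theta\sqrt M/2$.

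If $j=J$, then $|\mu_n-\mu_n'|=D_J$. There are $2M/(ZD_J)$ such leaves on average, and they contribute at most $M/Z$. Summing (16) over $I$ rounds gives

$$\mathbb E[G]\le I\left[\frac{2M}ZP_J+\theta J\sqrt M+8\theta(J+1)\right]+\theta M, \tag{17}$$

where

$$P_J:=\frac12+\sigma\sum_{j<J}\frac{\pi_j(a_j-u_j)}{D_j}.$$

**Step 5: The limit.** For $j<J$,

$$\frac{\pi_j}{D_j}=\frac{u_{j+1}-u_j}{D_j(D_j+u_{j+1}-u_j)}.$$

Since $u$ is Lipschitz and $D$ is bounded away from zero, the sums over $j<J$ converge to integrals against $du/D^2$ as $J\to\infty$. For $z<1$, we have $du=dz/\rho$ and $a-u=(1-z)/\rho$. For $z>1$, we have $a=u=z$. With $\vartheta:=\theta/(1+\theta)$, direct integration gives

$$\int_{-\theta}^1\frac{1-z}{m^2}\,dz=\frac\kappa2,\qquad\int_{-\theta}^1\frac{dz}{m^2}=\vartheta,\qquad\int_1^\theta\frac z{m^2}\,dz=\frac\kappa2-\vartheta.$$

The term $j=J$ of $Q_J$ equals $\rho\vartheta/\kappa$. Consequently,

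$$P_J\to\frac12+\frac1{2\sigma\kappa}=\frac\rho{2\sigma\kappa},\qquad Q_J\to\frac{\rho\vartheta}\kappa+\frac{\rho^2}{\sigma\kappa^2}\left(\frac\vartheta\rho+\frac\kappa2-\vartheta\right)=\frac{\rho^2}{2\sigma\kappa}.$$

Thus $Q_J/P_J\to\rho$. Choose $J$ with $Q_J>\rho'P_J$. Then choose $M$ so large that $2MQ_J/Z$ exceeds $\rho'$ times the bracket in (17). By (15) and (17), $\mathbb E[G_\sigma^\star]-\rho'\mathbb E[G]\to\infty$ as $I\to\infty$, which contradicts (6) with ratio $\rho'$. The only property of the hub unit used was that its capacity is at most 1. ∎

### Proof of Corollary 1

Under (10), unit $n$ moves only if $r^tw_n\hat s_n^t\le a^t$, so its SoC stays feasible. Lemma 1(b) holds with $\lambda_n^t:=w_n\hat s_n^t$ by the definition of the scheme. Expanding $(\hat s_n^{t+1})^2$ and summing by parts, respectively, give

$$-\sum_t\lambda_n^t\hat b_n^t\le\frac{w_n\bar b_n}2\sum_t\hat y_n^t+C_n,\qquad\sum_t\lambda_n^tb_n^t\le\frac{w_nS_n}2\sum_t\hat y_n^t+C_n$$

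for every 1-schedule, with $C_n$ independent of the horizon and the data. The upper bound follows because $w_n(S_n+\bar b_n)/2\le\theta(1+\nu)/(1-2\nu)$ and $\sum_{n,t}\hat y_n^t\le G$.

For the lower bound, take identical units with $\bar b=\nu S$, started half full, and keep $a^t=1$. Each SoC then stays in an interval of length

$$S'=\frac2{w_n}+2\bar b=\frac{S\,[1+2\nu(\theta-1)]}{\theta}.$$

On such data, the scheme is a real-time policy for units of capacity $S'$. Theorem 2 with constant rewards and $\sigma=S/S'$ shows that its worst-case ratio is at least $1+S/S'$.

The non-weighted scheme, started at $o_n$, similarly confines each leaf to an interval of length $2/w+2\bar b$. Shrinking the hub unit at fixed $\nu$ sends $w\to\infty$. Theorem 2 then gives the bound $1+S/(2\bar b)$. ∎

### Proof of Theorem 3

**(a) The policy.** User $n$ maintains a virtual unit for each $z\in[-\theta,\theta]$, with SoC $s_{n,z}^t$. Each has the capacity and initial SoC of the real unit. For $\mathbf y\in[\mathbf 0,\bar{\mathbf b}]$, define in slot $t$

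$$d_n:=\min\Big\{\bar b_n,\ \min_{i:R_{in}>0}\frac{\max\{0,\,h_i^t-\sum_{k\ne n}R_{ik}y_k\}}{R_{in}}\Big\}.$$

Let $d_{n,z}$ be the length of the set $\{v\in[0,d_n]:\partial_ng^t(v,\mathbf y_{-n})\ge r^tz\}$. By concavity, this set is empty or an interval starting at zero. Put

$$y_{n,z}:=\min\Big\{d_{n,z},\ \frac{S_n}2-r^ts_{n,z}^t\Big\},\qquad\Psi_n(\mathbf y):=\int_{-\theta}^\theta\frac{y_{n,z}}{\kappa\,m(z)}\,dz.$$

By (8), $1/(\kappa m)$ is a probability density.

The quantity $d_{n,z}$ is continuous in $\mathbf y$. Indeed, $d_n$ is continuous, and $\partial_ng^t$ is either constant or affine and strictly decreasing in $v$. By dominated convergence, $\boldsymbol\Psi$ is a continuous map of $[\mathbf 0,\bar{\mathbf b}]$ into itself. By Brouwer's theorem it has a fixed point $\mathbf y^t$. The policy applies $\mathbf y^t$ and moves each virtual unit by the corresponding $y_{n,z}^t$.

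The real SoC is an average of the virtual ones, so it is feasible. Consider row $i$ of $\mathbf R\mathbf y^t\le\mathbf h^t$. It holds trivially if all terms $R_{in}y_n^t$ vanish. Otherwise it follows from $0<y_n^t\le d_n$ for some $n$ with $R_{in}>0$. Hence $\mathbf y^t\in\mathcal Y^t$, and the moves available to a deviating user $n$ form the interval $[0,d_n]$.

**The policy's benefit.** Fix $n$ and drop it from the unit's variables. Write $\gamma^t(v):=g_n^t(v,\mathbf y_{-n}^t)$ and $V_z:=\sum_ty_z^t$. By construction, $\gamma^t(y_z^t)\ge a(r^tz)y_z^t$. Virtual unit $z$ charges at least $(V_z-S)/2$ in total, and discharges at least the same amount. Jensen's inequality gives

$$\kappa G_n\ge\int_{-\theta}^\theta\frac{\sum_ta(r^tz)y_z^t}{m(z)}\,dz\ge\frac12\int_{-\theta}^\theta V_z\,dz-\theta S. \tag{18}$$

**A deviation's benefit.** Let $\check y^t$ be a feasible deviation with SoC $\check s^t$, and put $v_z^t:=\min\{\check y^t,d_z^t\}$. For any slope $e\in[1,\theta]$, the set of $z\in[-\theta,\theta]$ with $r^tz\le e$ has length $\theta+e$. Fubini's theorem gives $\int v_z^t\,dz=\theta\check y^t+\gamma^t(\check y^t)$, or equivalently

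$$\gamma^t(\check y^t)=\frac12\int_{-\theta}^\theta(2v_z^t-\check y^t)\,dz. \tag{19}$$

Fix $z$ and let $\xi^t:=|\check s^t-s_z^t|$. First move the deviating unit by $v_z^t$ and the virtual unit by $y_z^t$. Their distance is then at most $\xi^t+y_z^t-v_z^t$. This is the triangle inequality if $y_z^t\ge v_z^t$. Otherwise $y_z^t<d_z^t$, so the virtual unit ends at its limit, and the distance equals $r^t(s_z^t-\check s^t)+y_z^t-v_z^t$.

The remaining move increases the distance by at most $\check y^t-v_z^t$. Therefore

$$2v_z^t-\check y^t\le y_z^t+\xi^t-\xi^{t+1}.$$

Sum over $t$, use $\xi^0\le S$, and apply (19) and (18) to obtain

$$G_n^\star\le\frac12\int_{-\theta}^\theta V_z\,dz+\theta S\le\kappa G_n+2\theta S.$$

If $\theta=1$, then $g^t(\mathbf y)=\mathbf 1^\top\mathbf y$ and all virtual units of a user coincide. Whenever $\hat y_n^t<d_n$, optimality in (9) forces $r^t\lambda_n^t\ge1$, so the unit ends at its limit. Hence $\hat y_n^t=\min\{d_n,S_n/2-r^t\hat s_n^t\}$, and $\hat{\mathbf y}^t$ is a fixed point of $\boldsymbol\Psi$.

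**(b)** We use a randomly interrupted price ramp, as in one-way trading [8]. Take $S=1$ and a grid $1=z_0\le\cdots\le z_J=\theta$. The data consist of phases of alternating sign. Each phase draws an independent index $j^\star$ with $\Pr(j^\star\ge j)=2/(1+z_j)$. It offers the rewards $z_0,\ldots,z_{j^\star}$ in order, each for $\lceil1/\bar b\rceil$ slots.

A clairvoyant crosses its whole capacity at the last reward of each phase. It earns

$$\mathbb E[z_{j^\star}]=1+\sum_{j=1}^J\frac{2(z_j-z_{j-1})}{1+z_j}$$

per phase, which tends to $\kappa$ as the grid is refined.

For a policy, let $\omega$ be the room available in the direction of the phase when it starts. Let $\omega'$ be the same quantity for the next phase. The energy moved in the phase is then $\omega+\omega'-1$.

Condition on the past and on the policy's random choices. The amount $y_j$ moved at level $j$, if that level is reached, is now a fixed number, and $\sum_jy_j\le\omega$. The benefit plus the energy moved has conditional mean

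$$\sum_j(1+z_j)\,y_j\,\frac2{1+z_j}\le2\omega.$$

The expected benefit of the phase is thus at most $1+\mathbb E[\omega-\omega']$. Over $I$ phases, the policy earns at most $I+1$ on average. Choosing a fine grid and letting $I\to\infty$ rules out every $\rho<\kappa$. ∎

## References

[1] S. Gupta, V. Kekatos, and W. Saad, "Optimal real-time coordination of energy storage units as a voltage-constrained game," *IEEE Trans. Smart Grid*, 2019; arXiv:1712.08554.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011.

[4] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Distributed online modified greedy algorithm for networked storage operation under uncertainty," arXiv:1406.4615.

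[5] Y. Kanoria and P. Qian, "Blind dynamic resource allocation in closed networks via mirror backpressure," arXiv:1903.02764.

[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

[7] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 2001.

[9] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[10] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," *IEEE Trans. Smart Grid*, 2016.

[11] L. Yang, M. H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, and W. S. Wong, "Online linear optimization with inventory management constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

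[12] R. Lee, Y. Zhou, L. Yang, M. Hajiesmaili, and R. Sitaraman, "Competitive bidding strategies for online linear optimization with inventory management constraints," in *Proc. IFIP Performance*, 2021.

[13] Y. Shi, B. Xu, Y. Tan, D. Kirschen, and B. Zhang, "Optimal battery control under cycle aging mechanisms in pay for performance settings," *IEEE Trans. Autom. Control*, 2019.

[14] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.

[15] B. Kalyanasundaram and K. R. Pruhs, "An optimal deterministic algorithm for online b-matching," *Theor. Comput. Sci.*, 2000.

[16] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Oper. Res.*, 2020.

[17] Q. Lin, Y. Mo, J. Su, and M. Chen, "Competitive online optimization with multiple inventories: A divide-and-conquer approach," arXiv:2202.02975.

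[18] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, "Competitive bundle trading," arXiv:2507.23047.

[19] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Del.*, 1989.

[20] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE FOCS*, 1977.
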